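# HOW MANY AVERAGES ARE NEEDED IN AN ADDITIVE MODEL WITH PROPORTIONAL COMPONENTS?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The direct estimator of Yang (2002) uses a fixed number of weighted averages of the responses and converges at the $d$-dimensional rate. We find the best rate attainable from $M$ averages with nonrandom weights, together with all the covariates. We assume independent observations, Gaussian errors, known positive coefficients, a component of smoothness $s\ge1$, and an unknown design density of smoothness $\beta\ge0$ that is bounded away from zero. For $M$ at least a multiple of $\log n$, the minimax error at a point has order
$$\max\{n^{-s/(2s+1)},\,(nM^{d-1})^{-s/(2s+d^*)}\},\qquad d^*=\max\{d-(d-1)\beta/s,\ ds/(s+\beta)\},$$
up to a logarithmic factor when $(d-1)\beta=s$. The direct rate is thus optimal for bounded $M$ when $\beta=0$, and $O(\log n)$ averages improve its exponent when $\beta>0$. For geometric coefficients with an unknown ratio, under an identifiability condition, root-$n$ estimation of the ratio is possible exactly when $M$ has order at least $n^{1/(2s+2\beta)}$. Two examples show that the one-step and profile estimators of Yang (2002) can miss the rates stated for them.

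*Key words and phrases:* Curse of dimensionality, design adaptation, direct estimator, local polynomial, minimax lower bound, one-step backfitting, statistical query.

## 1. Introduction

In a nonparametric GARCH model, each past return acts on volatility through the same curve, with a weight that decays with the lag. This led Yang (2002) to the proportional additive model
$$Y=Ag(\mathbf X)+e,\qquad Ag(\mathbf x)=c_1g(x_1)+\cdots+c_dg(x_d),\qquad c_1=1. \tag{1.1}$$
Yang's direct estimator of $g(x)$ fits $AP$, with $P$ a polynomial, to the observations near $(x,\ldots,x)$. The responses enter through only as many averages as in a univariate local polynomial fit. For a function of smoothness $s$, however, its rate is $n^{-s/(2s+d)}$, whereas the univariate rate is $n^{-s/(2s+1)}$.

We ask whether this loss is the necessary price of using so few averages. Call a statistic an *$M$-average estimator* if it is a measurable function of $\mathbf X_1,\ldots,\mathbf X_n$ and of
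$$\frac1n\sum_{i=1}^n b_j(\mathbf X_i)Y_i,\qquad j=1,\ldots,M. \tag{1.2}$$
The weights $b_j$ are nonrandom, square integrable functions. They may depend on $n$ and on the model class, but not on its unknown elements. The definition covers the direct estimator, series and spline fits, and smooth backfitting on a grid. A data-driven choice among several such estimators is covered by counting all of their averages.

Without a limit on $M$, univariate rates in additive models are well understood; see Stone (1985), Linton and Nielsen (1995), Mammen, Linton and Nielsen (1999), and Horowitz, Klemelä and Mammen (2006). Carroll, Härdle and Mammen (2002) treated parametrically linked components. Wahl (2014) and Ferrere, Gamboa and Loubes (2026) studied the role of the design density. Park and Seifert (2010) restricted an additive fit to a window around the target point. Quan and Lin (2022) bounded the memory needed to estimate a whole curve in one pass. We know of no earlier result on the number of averages needed for one value of an additive component.

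In two neighbouring problems the question has a simple answer. If $d=1$, a bounded number of averages suffices for an unknown design, by the design adaptation of local polynomials (Fan (1992)). If the design density $\varphi$ is known, one average suffices for every $d$. Indeed, on the unit cube the weight $\{K_h(x_1-x)-1+1/\sum c_\alpha\}/\varphi(\mathbf x)$ gives an unbiased estimate of a kernel smooth of $g$.

When $d\ge2$ and $\varphi$ is unknown, we show that the univariate rate needs a positive power of $n$ averages, unless $\varphi$ is at least $d-1$ times as smooth as $g$. The lower bound perturbs $g$ and $\varphi$ together, so that the product of the perturbations hides a signal. That idea is familiar from Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). The new step, Lemma A.1, hides the signal from an arbitrary $M$-dimensional space of weights, with an error controlled by a small product set.

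Section 2 treats known coefficients and Section 3 an unknown parameter. Section 4 gives an explicit improvement of the direct estimator and a lower bound for iterative procedures. Section 5 gives counterexamples to Theorems 2 and 3 of Yang (2002). Assumptions and proofs are collected in the Appendix.

## 2. Optimal Rates When Coefficients are Known

Let $\mathbf X$ take values in $I^d$, where $I=[-1/2,1/2]$, and let the target be $g(0)$. Assumptions A1-A3 say that the errors are Gaussian, the $c_\alpha$ are positive, $g$ has Hölder smoothness $s\ge1$, and $\varphi$ is bounded below and has Hölder smoothness $\beta\ge0$. For $\beta=0$ the density is merely bounded. The Lipschitz design of Yang (2002) has $\beta=1$.

Define $R_n(M)=\inf\sup E|\widehat g-g(0)|$. The infimum is over all $M$-average estimators, including the choice of weights, and the supremum is over all $g$ and $\varphi$ allowed by A2 and A3. Put $\kappa=1-(d-1)\beta/s$ and
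$$d^*=\max\Big\{d-\frac{(d-1)\beta}{s},\ \frac{ds}{s+\beta}\Big\},\qquad
\varepsilon_n(M)=\max\Big\{n^{-\frac{s}{2s+1}},\ (nM^{d-1})^{-\frac{s}{2s+d^*}}\Big\}. \tag{2.1}$$
The first expression gives $d^*$ when $\kappa\ge0$, and the second when $\kappa\le0$. Throughout, $c$, $C$ and $C_0$ are positive constants that depend only on the model class.

**Theorem 1.** *Under assumptions* A1-A3, *for all $n\ge2$ and $M\ge1$,*
$$R_n(M)\ge c\,\varepsilon_n(M).$$
*If $M\ge C_0\log n$ and $\kappa\ne0$, then $R_n(M)\le C\varepsilon_n(M)$. When $\kappa=0$ this upper bound holds with an extra factor $(\log n)^{(d+1)/2}$. When $\beta=0$ it holds for all $M\ge C_0$.*

**Corollary 1.** *Under* A1-A3, *suppose $\kappa\ne0$ and $M\ge C_0\log n$. The univariate rate is attainable if and only if $M$ is at least of order*
$$n^{(d^*-1)/\{(d-1)(2s+1)\}}. \tag{2.2}$$
*The exponent is positive if and only if $\beta<(d-1)s$.*

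For $\beta=0$ one has $d^*=d$, so no bounded number of averages improves on the direct rate. In that case (2.2) is $n^{1/(2s+1)}$, the number of basis functions used to estimate the entire curve.

For a Lipschitz design, take $s=2$ and $d=5$, the dimension of Yang's exchange rate example. The direct rate is $n^{-2/9}$. With $O(\log n)$ averages the best rate is $n^{-3/11}$, up to logarithms. The univariate rate $n^{-2/5}$ requires order $n^{7/60}$ averages.

## 3. Optimal Rates for the Parameter

Now let $c_\alpha=\gamma^{\alpha-1}$ with $\gamma$ unknown, as in the GARCH model. Assumption A4 identifies $\gamma$ by keeping $g$ away from the constants. Let $R'_n(M)$ be the minimax value of $E|\widehat\gamma-\gamma|$ over $M$-average estimators, and put
$$\varepsilon'_n(M)=\max\Big\{n^{-1/2},\ (nM^d)^{-\frac{s+\beta}{2(s+\beta)+d}}\Big\}. \tag{3.1}$$

**Theorem 2.** *Under assumptions* A1-A4, *$R'_n(M)\ge c\,\varepsilon'_n(M)$ for all $M\ge1$, and $R'_n(M)\le C\varepsilon'_n(M)$ for all $M\ge C_0$.*

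The root-$n$ rate is therefore attainable exactly when $M$ has order at least $n^{1/(2s+2\beta)}$. No finite amount of smoothness makes a bounded number of averages sufficient.

## 4. Implementation

The estimators behind Theorems 1 and 2 use the covariates freely. For $\beta\le1$, the exponent $s/(2s+d^*)$ is also reached by an explicit estimator that uses $O(\log n)$ averages in total, counting those of the covariates.

Write $I_w=[-w/2,w/2]$ and fix an integer $r\ge\max(s,\beta)$. Given $0<\varepsilon\le1$, let $w_j=2^j\varepsilon^{1/s}$ for $j=0,\ldots,l$, where $l$ is the last index with $w_l^{s+\beta}\le\varepsilon$. Let $i_j=j$ if $\kappa\ge0$ and $i_j=l-j$ otherwise, and set
$$t_j=2^{-|\kappa|i_j/(4d-4)},\qquad H_j=\min\big[1,\ \max\{w_j,\ t_j(\varepsilon/w_j^\beta)^{1/s}\}\big]. \tag{4.1}$$

Take $\varepsilon=n^{-s/(2s+d^*)}$. Let $J_j=I_{\min(1,2H_j)}$ for $j<l$, and $J_l=I_{w_l}$. Let $\widehat P_j$ be the direct fit on $J_j^d$, that is, the polynomial of degree at most $r$ minimizing $\sum\{Y_i-AP(\mathbf X_i)\}^2$ over $\mathbf X_i\in J_j^d$. Let $S_j(w)$ be the intercept in the degree $r$ polynomial regression of
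$$Y_i-\sum_{\alpha\ge2}c_\alpha\widehat P_j(X_{i\alpha})$$
on $X_{i1}$, using only the observations with $\mathbf X_i\in I_w\times J_j^{d-1}$. Define
$$\widetilde g=\widehat P_l(0)+\sum_{j<l}\{S_j(w_j)-S_j(w_{j+1})\}. \tag{4.2}$$
The two terms in each difference share one pilot fit, whose bias largely cancels. When $\beta=0$, one has $l=0$, and (4.2) is the direct estimator with a uniform kernel.

**Theorem 3.** *Under* A1-A3 *with $\beta\le1$ and $\kappa\ne0$, $\widetilde g-g(0)=O_p(n^{-s/(2s+d^*)})$, uniformly in $g$ and $\varphi$. When $\kappa=0$ this holds with an extra factor $\log n$.*

An iterative procedure chooses new weights after seeing earlier averages. We describe this by the statistical query model of Kearns (1998), with a variance-based tolerance in the spirit of Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). At step $j$ the procedure chooses $a_j,b_j\in L^2(I^d)$ as a deterministic function of earlier answers. It receives a number within one standard error, $[\operatorname{Var}\{a_j(\mathbf X)+b_j(\mathbf X)Y\}/n]^{1/2}$, of $E\{a_j(\mathbf X)+b_j(\mathbf X)Y\}$. It has no other access to the data.

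**Theorem 4.** *For every such procedure with $M$ steps, some model satisfying* A1-A3 *and some permitted answers produce an error of at least $c\,\varepsilon_n(M)$ for $g(0)$. Under* A1-A4 *the same holds for $\gamma$, with $c\,\varepsilon'_n(M)$.*

These lower bounds do not cover randomly drawn weights, and they are not bounds on the memory or running time of arbitrary algorithms.

## 5. Examples

Theorems 2 and 3 of Yang (2002) state that the direct fit yields the univariate rate after one backfitting step, and the root-$n$ rate for $\gamma$ after profiling. Both statements fail, for a common reason. With bandwidth $h$ and a product kernel supported on $[-1,1]^d$, the entire direct curve $\widehat g(\cdot)$ depends only on the observations in
$$T=\{i:\ \max_\alpha X_{i\alpha}-\min_\alpha X_{i\alpha}\le2h\},\qquad |T|=O_p(nh^{d-1}). \tag{5.1}$$
Averaging the curve cannot bring its variance below order $1/(nh^{d-1})$. The calculation following (A.17) in that paper uses $1/n$ instead.

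Both examples have standard normal errors and the uniform design on $I^d$ of Yang's simulations. The polynomial degree is $p$.

**Example 1.** Take $d\ge2$, positive coefficients and any smooth $g$. The one-step estimator $\widehat g_1(0)$ is the local polynomial smooth of $Y_i-\sum_{\alpha\ge2}c_\alpha\widehat g(X_{i\alpha})$ on $X_{i1}$. Its bandwidth is $h_1\asymp n^{-1/(2p+3)}$, with $h/h_1\to0$. For every constant $B$ and every nonrandom sequence $z_n$,
$$P\{\widehat g_1(0)\text{ is defined and }\sqrt{nh_1}\,|\widehat g_1(0)-z_n|\le B\}\to0.$$

**Example 2.** Take $d=2$, $c_2=\gamma=0.7$, parameter set $[0.5,0.9]$, $g(u)=u$, $p=3$, $h=n^{-1/5}$ and the Epanechnikov kernel. Let $\pi\ge0$ be continuous and nonzero, with compact support in $\{-1/2<x_1<x_2<1/2\}$. The profile estimator $\widehat\gamma$ minimizes
$$n^{-1}\sum_i\{Y_i-\widehat g_{\gamma'}(X_{i1})-\gamma'\widehat g_{\gamma'}(X_{i2})\}^2\pi(\mathbf X_i), \tag{5.2}$$
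where $\widehat g_{\gamma'}$ is the direct fit with coefficient $\gamma'$. Yang's bandwidth condition $h^{p+1}+(nh^2)^{-1}=o(n^{-1/2})$ holds. So does Yang's identification condition, whose left side is $(\gamma''-\gamma')^2\int(x_2-x_1)^2\pi$. Nevertheless, $\sqrt n(\widehat\gamma-\gamma)$ is not bounded in probability.

## Appendix

For $t=k+t'$, with $k\ge0$ an integer and $0<t'\le1$, let $\|f\|_{(t)}$ be the largest of the sup norms of the derivatives of order at most $k$ and the $t'$-Hölder constants of those of order $k$. Let $\|f\|_{(0)}=\|f\|_\infty$. Fix $L\ge2$.

A1: *The observations are i.i.d. from* (1.1), *with $d\ge2$, $c_1=1$ and all $c_\alpha>0$. The error $e$ is standard normal and independent of $\mathbf X$.*

A2: *$\|g\|_{(s)}\le L$ on $I$, where $s\ge1$.*

A3: *$\mathbf X$ has a density $\varphi\ge1/L$ on $I^d$ with $\|\varphi\|_{(\beta)}\le L$, where $\beta\ge0$.*

A4: *$c_\alpha=\gamma^{\alpha-1}$, where $\gamma$ lies in a known compact interval $\Gamma\subset(0,\infty)$ of positive length, and $g(1/2)-g(-1/2)\ge1/2$.*

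Integrals, and the $L^2$ norm $\|\cdot\|$, refer to Lebesgue measure. For $0<w\le1$ and a $C^r$ function $\theta$ on $I$ or $I^d$, put
$$|\theta|_w=\sum_{|k|\le r}w^{|k|}\|\partial^k\theta\|_\infty/k!.$$
Then $|\theta\theta'|_w\le|\theta|_w|\theta'|_w$, and $\|\theta\|_{(t)}\le Cw^{-t}|\theta|_w$ for $0\le t\le r$. Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(u-j)=1$. In particular $\psi(0)=1$.

**Lemma A.1.** *Let $0<w\le H\le1$, and let $V\subset L^2(I^d)$ have dimension at most $M$. Suppose $|\Delta|_w\le\eta\le\eta_0$. There are a function $\zeta$ on $I$ and a density $\varphi$ on $I^d$, with $\zeta(0)=0$, $|\zeta|_H\le C$ and $|\varphi-1|_w\le C\eta$, such that for all $b\in V$,*
$$\int b\varphi=\int b,\qquad \Big|\int b(\Delta+A\zeta)\varphi\Big|\le C\|b\|\sup_J\|\Delta1_{J^d}\|. \tag{A.1}$$
*The supremum is over sets $J\subset I$ of measure at most $CMH$. The constants $\eta_0>0$ and $C$ depend only on $d$, $r$ and positive upper and lower bounds for the $c_\alpha$.*

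**Proof.** Add the constant functions to $V$. Let $\psi_j(u)=\psi(u/H-j)$, with $j$ ranging over the smallest interval of integers for which these functions sum to one on $I$. For a vector $\xi$, put $\zeta_\xi=\sum\xi_j\psi_j$. Since $w\le H$, we have $|A\zeta_\xi|_w\le C_1\|\xi\|_\infty$.

For $Q=(j_1,\ldots,j_d)$, let $\chi_Q(\mathbf x)=\prod_\alpha\psi_{j_\alpha}(x_\alpha)$. Define the seminorms
$$N_Q(v)=\sup_{|\theta|_w\le1}\int v\Delta\chi_Q\theta,\qquad N(v)=\sum_QN_Q(v),\qquad N'(v)=\max_S\sum_{Q\in S^d}N_Q(v).$$
The maximum is over index sets with $|S|\le3d(6d+1)\Lambda M$, where $\Lambda\ge1$ is a constant chosen below. Note that $N'\le N$ and $N_Q(v\theta)\le|\theta|_wN_Q(v)$. Put $c_*=\min c_\alpha$ and $\delta=2^{-3d-2}c_*$.

The first two steps find $\xi$, with $\|\xi\|_\infty\le3$, such that for all $a,b\in V$,
$$\zeta_\xi(0)=0,\qquad\int bA\zeta_\xi=0, \tag{A.2}$$
$$N(a+bA\zeta_\xi)+N'(b)\ge\delta N(b). \tag{A.3}$$
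Let $\xi^0$ have independent random signs as coordinates, and let $\mathcal Z=\{z:\|z\|_\infty\le2,\ \|z\|_2\le8\sqrt M\}$.

*Step 1: with probability at least $3/4$, some $\xi\in\xi^0-\mathcal Z$ satisfies* (A.2). The argument is of the type introduced by Kashin (1977). Condition (A.2) says that $\xi$ is orthogonal to a space $W$ of dimension at most $3M$. Consider the norm
$$\|v\|_*=\min\{\|v'\|_1+4\sqrt M\|v''\|_2:\ v=v'+v''\}.$$
For fixed $v$, Hoeffding's inequality gives $P(v\cdot\xi^0>\|v\|_*)\le e^{-8M}$. The unit sphere of $(W,\|\cdot\|_*)$ has a $1/2$-net of at most $5^{3M}$ points, and $5^{3M}e^{-8M}<1/4$. So with probability at least $3/4$, $v\cdot\xi^0\le2\|v\|_*$ for all $v\in W$.

By the Hahn-Banach theorem there is then a vector $z$ with $v\cdot z=v\cdot\xi^0$ on $W$ and $v\cdot z\le2\|v\|_*$ for all $v$. The second property gives $z\in\mathcal Z$, and the first gives $\xi^0-z\perp W$.

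*Step 2: with probability at least $3/4$, every $\xi\in\xi^0-\mathcal Z$ satisfies* (A.3). In this step the constants do not depend on $\Lambda$. Fix $a,b\in V$ with $N(b)=1$, and suppose first that $N'(b)<1/2$. Write $G(\xi)=N(a+bA\zeta_\xi)$.

Let $B(Q)$ be the set of indices within distance one of some coordinate of $Q$, so that $|B(Q)|\le3d$. Put $\mu_j=\sum_{Q:\,j\in B(Q)}N_Q(b)$. Since $\chi_QA\psi_j=0$ for $j\notin B(Q)$,
$$\sum_j\mu_j\le3d,\qquad |G(\xi)-G(\xi')|\le C_1\sum_j\mu_j|\xi_j-\xi'_j|. \tag{A.4}$$
Call $j$ heavy if $\mu_j>1/(\Lambda M)$, and light otherwise. There are at most $3d\Lambda M$ heavy indices, and $\sum_{\text{light}}\mu_j^2\le3d/(\Lambda M)$. Let $S$ consist of the indices within distance $3d$ of a heavy index. As $N'(b)<1/2$, we have $\sum_{Q\notin S^d}N_Q(b)\ge1/2$.

For $Q\notin S^d$, choose a coordinate $j_\alpha\notin S$. Let $U$ be the maximal run of consecutive integers in $B(Q)$ that contains it. All indices in $U$ are light. For each $\alpha'$, the indices within distance one of $j_{\alpha'}$ lie either all inside $U$ or all outside it. Consequently, where $\chi_Q\ne0$,
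$$\sum_{j\in U}A\psi_j=\sum_{\alpha':\,j_{\alpha'}\in U}c_{\alpha'},$$
which is a constant not less than $c_*$.

Compare the sign patterns $\xi_U\equiv1$ and $\xi_U\equiv-1$, with the other coordinates fixed. By the triangle inequality, the two values of $N_Q(a+bA\zeta_\xi)$ add to at least $2c_*N_Q(b)$. Each pattern has probability at least $2^{-3d}$. Hence, for any fixed values of the heavy coordinates, the mean of $G$ over the light signs is at least $2^{-3d}c_*=4\delta$. The bounded differences inequality (McDiarmid (1989)) and (A.4) give, for those fixed values,
$$P(G<3\delta)\le\exp\{-\delta^2\Lambda M/(6dC_1^2)\}. \tag{A.5}$$

For $z\in\mathcal Z$, form $\bar z$ by setting the light coordinates to zero and rounding the heavy ones toward zero, to multiples of $\tau=\delta/(6dC_1)$. By (A.4), for large $\Lambda$,
$$|G(\xi^0-z)-G(\xi^0-\bar z)|\le C_1\{3d\tau+8(3d/\Lambda)^{1/2}\}\le\delta.$$
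The integer vector $\bar z/\tau$ is supported on the heavy indices and has $\ell_1$ norm at most $k=\lceil64M/\tau^2\rceil$. The number of such vectors is at most $\{2e(1+3d\Lambda M/k)\}^k\le(C\Lambda)^{CM}$. Apply (A.5) to each of them, conditionally on the heavy signs. Outside an event of probability $(C\Lambda)^{CM}e^{-c\Lambda M}$,
$$G(\xi)+N'(b)\ge2\delta\quad\text{for all }\xi\in\xi^0-\mathcal Z. \tag{A.6}$$
Inequality (A.6) is automatic if $N'(b)\ge1/2$, and also if $N(a)>3C_1+1$.

The left side of (A.6) is $(3C_1+1)$-Lipschitz in $(a,b)$ for the seminorm $N(a)+N(b)$. For this seminorm, the set $\{N(a)\le3C_1+1,\ N(b)=1\}$ has a $\delta/(3C_1+1)$-net with at most $C^M$ points. Choose $\Lambda$ so that $C^M(C\Lambda)^{CM}e^{-c\Lambda M}\le1/4$ for all $M\ge1$. A union bound and homogeneity give (A.3), the case $N(b)=0$ being trivial.

*Step 3: the density.* Fix $\xi$ satisfying (A.2) and (A.3). Put $\zeta=\zeta_\xi$ and $F=\Delta+A\zeta$, and take $\eta_0\le\delta/2$. Since $N(b\Delta)\le\eta N(b)$,
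$$\int bF=\int b\Delta\le N(b)\le(2/\delta)\{N(a+bF)+N'(b)\}. \tag{A.7}$$
On the finite-dimensional space $V\times V$, the seminorm $N(a+bF)$ is the support function of the set $\mathcal C$ of functionals
$$(a,b)\mapsto\int(a+bF)\Delta\sum_Q\chi_Q\theta_Q,\qquad|\theta_Q|_w\le1.$$
This set is bounded, convex and symmetric, so its closure lies in $2\mathcal C$. By (A.7) and the separation theorem, there is $\Theta=\sum\chi_Q\theta_Q$, with $|\theta_Q|_w\le4/\delta$, such that
$$\Big|\int bF-\int(a+bF)\Delta\Theta\Big|\le(2/\delta)N'(b)\quad\text{for all }a,b\in V.$$
The $\chi_Q$ have bounded overlap, so $|\Theta|_w\le C$.

Put $\varphi=1-\Delta\Theta$, which is positive for small $\eta_0$. Taking $b=0$ gives $\int a\varphi=\int a$, and in particular $\int\varphi=1$. Taking $a=0$ gives $|\int bF\varphi|\le CN'(b)$. Finally, $\sum_{Q\in S^d}N_Q(b)\le\int_{J^d}|b\Delta|$, where $J$ is the union of the supports of the $\psi_j$, $j\in S$. The Cauchy-Schwarz inequality gives (A.1). ∎

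The next lemma passes from expectations to the sample. Some care is needed because the weights may have high spikes that the sample misses. The reweighting is modelled on the scatter estimators of Maronna (1976).

**Lemma A.2.** *Given weights $b_1,\ldots,b_M$ and $n$, there is a space $V\subset L^2(I^d)$ of dimension at most $M$ with the following property. Suppose $1/2\le\varphi\le2$, $\|F\|_\infty\le1/M$, and $|\int bF\varphi|\le n^{-1/2}\|b\|$ for all $b\in V$. Under the design $\varphi$, any test between regression functions $m$ and $m+F$ based on the covariates and* (1.2) *has error probabilities adding to at least $c$.*

**Proof.** Let $V_0$ be the span of the weights, which we may take to be linearly independent in $L^2$. Let $t=n/\{16\log(4M)\}$. Starting from $\omega_0=1$, define
$$q_k(\mathbf x)=\sup_{0\ne b\in V_0}\frac{b(\mathbf x)^2}{\int\omega_kb^2},\qquad\omega_{k+1}=\min(1,t/q_k).$$
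By induction the $\omega_k$ are positive and decreasing. Call their limit $\omega$. We have $\int\omega_{k+1}q_k\le\int\omega_kq_k\le M$, so $\{\omega_{k+1}<1\}$ has measure at most $M/t$. Also $\omega_{k+1}b^2\le t\int\omega_kb^2$ on $V_0$. Both properties pass to the limit. Put $V=\sqrt\omega\,V_0$. An orthonormal basis $(u_k)$ of $V$ then satisfies $\sum u_k^2\le t$.

We use the matrix Chernoff bound of Tropp (2012). Consider a sum of independent positive semidefinite matrices of order at most $M$ and norm at most $t$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum falls below $\mu/2$ with probability at most $Me^{-\mu/(8t)}$. For the sample Gram matrix of the $u_k$, we have $\mu\ge n/2$. So with probability at least $3/4$,
$$\sum_ib(\mathbf X_i)^2\ge\sum_i(\omega b^2)(\mathbf X_i)\ge n\|\sqrt\omega\,b\|^2/4\quad\text{for all }b\in V_0.$$

Put $Z^2=\sum_k\{\sum_i(u_kF)(\mathbf X_i)\}^2$, and let $n_0$ count the observations with $\omega(\mathbf X_i)<1$. Then $EZ^2\le3n$ and $En_0\le32M\log(4M)\le CM^2$. Splitting $b=\sqrt\omega\,b+(1-\sqrt\omega)b$ gives, on the above event,
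$$\Big|\sum_i(bF)(\mathbf X_i)\Big|\le\Big(\frac{2Z}{\sqrt n}+\frac{\sqrt{n_0}}M\Big)\Big\{\sum_ib(\mathbf X_i)^2\Big\}^{1/2}\quad\text{for all }b\in V_0.$$
By Markov's inequality, with probability at least $1/2$ this holds with the first factor at most a constant $C$. Given such covariates, the two Gaussian laws of (1.2) have Mahalanobis distance at most $C$. The conditional error probabilities then add to at least $2\Phi(-C/2)$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Let $V$ be any space of dimension at most $M$. We construct admissible regression functions $m_0$ and $m_0+F$ whose targets differ by a constant times the claimed rate. We also construct an admissible density with $1/2\le\varphi\le2$ and
$$\int b\varphi=\int b,\qquad\Big|\int bF\varphi\Big|\le(2n)^{-1/2}\|b\|\quad\text{for all }b\in V. \tag{A.8}$$
In every case, either $\|F\|_\infty\le1/M$, or $\varphi=1$ and $\|F\|\le(2n)^{-1/2}$.

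This suffices. In the first situation we take $V$ from Lemma A.2. In the second, the Kullback-Leibler divergence between the full samples is at most $1/4$. Either way the testing errors are bounded below, and the usual two-point argument applies. Below, $\lambda>0$ is a small constant.

*The function.* Take $m_0=0$ and $F=Ag$, and write $\varepsilon=\varepsilon_n(M)$. If $\varepsilon=n^{-s/(2s+1)}$, use $\varphi=1$ and $g=\lambda\varepsilon\psi(\cdot/\varepsilon^{1/s})$.

Otherwise, let $w=\varepsilon^{1/s}$ if $\kappa\ge0$ and $w=\varepsilon^{1/(s+\beta)}$ if $\kappa<0$. Let $H=(\varepsilon/w^\beta)^{1/s}$. Then
$$\varepsilon^{1/s}\le w\le H\le1,\qquad wH^{d-1}=\varepsilon^{d^*/s},\qquad n\varepsilon^2w(MH)^{d-1}=1.$$
Since $n\varepsilon^{2+1/s}>1$, it follows that $MH<1$. Apply Lemma A.1 to $\Delta=\lambda w^\beta A\{\psi(\cdot/w)\}$, and put
$$g=\lambda H^s\{\lambda w^\beta\psi(\cdot/w)+\zeta\}.$$
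Then $g(0)=\lambda^2\varepsilon$, $\|g\|_{(s)}\le C\lambda$, $\|\varphi-1\|_{(\beta)}\le C\lambda$ and $\|F\|_\infty\le C\lambda H^s\le C\lambda/M$. Moreover, $\|\Delta1_{J^d}\|^2\le C\lambda^2w^{2\beta+1}|J|^{d-1}$. So (A.1) gives
$$\Big|\int bF\varphi\Big|\le C\lambda^2\varepsilon\{w(MH)^{d-1}\}^{1/2}\|b\|=C\lambda^2n^{-1/2}\|b\|.$$
All the requirements hold for small $\lambda$.

*The parameter.* Write $A_\gamma$ for $A$, and $\varepsilon=\varepsilon'_n(M)$. Let $g_0(u)=u$, $\gamma_0=\min\Gamma$, $\gamma_1=\gamma_0+\lambda^2\varepsilon$ and $m_0=A_{\gamma_0}g_0$. If $\varepsilon=n^{-1/2}$, use $\varphi=1$ and the alternative $(\gamma_1,g_0)$.

Otherwise, let $w=H=\varepsilon^{1/(s+\beta)}$. Then $n\varepsilon^2(MH)^d=1$ and $MH<1$. Apply Lemma A.1 with the operator $A_{\gamma_1}$ and
$$\Delta=(A_{\gamma_1}-A_{\gamma_0})g_0/(\lambda H^s),$$
for which $|\Delta|_H\le C\lambda H^\beta$. The alternative $(\gamma_1,\,g_0+\lambda H^s\zeta)$ and the density $\varphi$ satisfy A2-A4. We have $F=\lambda H^s(\Delta+A_{\gamma_1}\zeta)$, so $\|F\|_\infty\le C\lambda/M$. By (A.1), $|\int bF\varphi|\le C\lambda^2\varepsilon(MH)^{d/2}\|b\|$, which gives (A.8). ∎

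**Proof of Theorem 4.** Run the procedure on the exact expectations for the regression function $m_0$ and the uniform design. Let $V$ be spanned by the resulting functions $b_j$ and $a_j+b_jm_0$. Apply the preceding construction with $2M$ in place of $M$. By (A.8), the $j$th expectation under $(m_0+F,\varphi)$ differs from the answer given by at most $(2n)^{-1/2}\|b_j\|$. This is at most its standard error, since the variance is at least $\int b_j^2\varphi$. The same answers are therefore permitted in both models, and the output is far from one of the two targets. ∎

We turn to the upper bounds. Say that $F$ is *small on $V$* if $|\int bF\varphi|\le n^{-1/2}\|b\|$ for all $b\in V$. The next lemma is a version of the optimal recovery argument of Donoho (1994).

**Lemma A.3.** *Let $\mathcal F$ be a convex symmetric set of functions $\sum F_\alpha(x_\alpha)$ with $\|F_\alpha\|_{(1)}\le C$. Let $\ell$ be a linear functional, and let $V$ have dimension at most $M$. Suppose that, for every $\varphi$ satisfying* A3, *each $F\in\mathcal F$ that is small on $V$ has $|\ell(F)|\le\varepsilon$. Then an $M$-average estimator with weights in $V$ estimates $\ell(m)$ with mean squared error at most $C\varepsilon^2$, for all such $\varphi$ and all regression functions $m\in\mathcal F$.*

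**Proof.** Write $P_n$ for the sample mean. Use $P_n(\widehat bY)$, where $\widehat b\in V$ minimizes
$$\sup_{F\in\mathcal F}|P_n(bF)-\ell(F)|^2+n^{-1}P_nb^2. \tag{A.9}$$
The criterion depends only on the covariates and bounds the conditional mean squared error. It is strictly convex in the vector $(b(\mathbf X_i))$, so the estimator is well defined. It suffices to find, for each $\varphi$, one $b$ for which (A.9) has mean at most $C\varepsilon^2$.

Shrinking $F$ until it is small on $V$ shows that
$$\ell(F)\le\varepsilon+\max\Big\{\int bF\varphi:\ b\in V,\ \|b\|\le\varepsilon\sqrt n\Big\}\quad\text{for all }F\in\mathcal F.$$
By the minimax theorem and symmetry, one such $b$ has $\sup_F|\ell(F)-\int bF\varphi|\le\varepsilon$. Write each $F_\alpha$ as a constant plus the integral of its bounded derivative. This gives
$$\sup_F|(P_n-E)(bF)|\le C|(P_n-E)b|+C\sum_\alpha\int_I|(P_n-E)(b1_{\{x_\alpha\ge u\}})|\,du.$$
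The right side has second moment at most $C\|b\|^2/n\le C\varepsilon^2$. The last term of (A.9) has mean at most $L\varepsilon^2$. ∎

Let $J\subset I$ have measure $D$ and be a union of $k$ nonoverlapping intervals, each of length at most $H\le1$. Write $\langle\cdot\rangle$ for the uniform average over $J^d$. Write $\langle\cdot\rangle_{\alpha,u}$ for the average over the other coordinates, with $x_\alpha=u$ fixed.

Let $V_J$ consist of the additive functions on $J^d$, extended by zero, whose components are polynomials of degree at most $r$ on each interval. Its dimension is at most $d(r+1)k$. The second bound below uses the Aubin-Nitsche duality argument from finite elements. A similar product of approximation errors appears in Wahl (2014).

**Lemma A.4.** *Let $F=\sum F_\alpha(x_\alpha)$, with $\|F_\alpha\|_{(s)}\le C$, be small on $V_J$, and let $\|\rho\|_{(\beta)}\le C$ on $I^d$. Then*
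$$\langle F^2\rangle^{1/2}\le C\{H^s+(nD^d)^{-1/2}\},\qquad|\langle F\rho\rangle|\le C\{H^{s+\beta}+(nD^d)^{-1/2}\}.$$

**Proof.** Smallness means that $|\langle bF\varphi\rangle|\le(nD^d)^{-1/2}\langle b^2\rangle^{1/2}$ on $V_J$. Choose $b\in V_J$ within $CH^s$ of $F$ on $J^d$. The identity $\langle b^2\varphi\rangle=\langle bF\varphi\rangle+\langle b(b-F)\varphi\rangle$ gives the first bound.

Let $v=\sum v_\alpha(x_\alpha)$ be the projection of $\rho/\varphi$ on the additive functions in $L^2(J^d,\varphi)$. Centered components are orthogonal under $\langle\cdot\rangle$, so we may take $\langle v_\alpha^2\rangle\le C$. The normal equations are
$$v_\alpha(u)\langle\varphi\rangle_{\alpha,u}=\Big\langle\rho-\varphi\sum_{\alpha'\ne\alpha}v_{\alpha'}\Big\rangle_{\alpha,u}.$$
Both averages are defined for all $u\in I$ and have bounded $\|\cdot\|_{(\beta)}$ norms, and the one on the left is at least $1/L$. Thus $v_\alpha$ extends to $I$ with $\|v_\alpha\|_{(\beta)}\le C$, and some $b\in V_J$ is within $CH^\beta$ of $v$ on $J^d$. Now use $\langle F\rho\rangle=\langle F(v-b)\varphi\rangle+\langle Fb\varphi\rangle$ and the first bound. ∎

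Let $K_w$ be the polynomial of degree at most $r$ on $I_w$, extended by zero, such that $\int K_wP=P(0)$ for all polynomials $P$ of that degree. Then $|K_w|\le C/w$. For any $f$, with mean and variance taken uniformly over $J$,
$$\langle(Af)^2\rangle=\Big(\sum c_\alpha^2\Big)\operatorname{var}f+\Big(\sum c_\alpha\Big)^2(\operatorname{mean}f)^2\ge\langle f(x_1)^2\rangle. \tag{A.10}$$

**Lemma A.5.** *Let $J=I_D$, $w\le\min(D,2H)$ and $\nu=(nwD^{d-1})^{-1/2}$. Let $\|f\|_{(s)}\le L$. Suppose $F=Af$ is small on $V_J$ and on the polynomials in $x_1$ of degree at most $2r$, restricted to $I_w\times J^{d-1}$. Then there is a number $z$, not depending on $w$, such that*
$$\Big|\int K_wf+z\Big|\le C(w^\beta H^s+\nu),\qquad|z|\le C(H^{s+\beta}+\nu).$$

**Proof.** Put $F^-=F-f(x_1)$, $\varphi_1(u)=\langle\varphi\rangle_{1,u}$, $\rho(\mathbf x)=\varphi(0,x_2,\ldots,x_d)/\varphi_1(0)$ and $z=\langle F^-\rho\rangle$. Since $z=\langle F\rho\rangle-\langle F\rangle/\sum c_\alpha$, Lemma A.4 gives the bound on $z$. With (A.10), it also gives $\langle|F^-|\rangle\le C(H^s+\nu)$.

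Let $P$ be the Taylor polynomial of $f$ at zero, so that $|f-P|\le Cw^s$ on $I_w$. Test $F=P+(f-P)+F^-$ against $P(x_1)1_{I_w\times J^{d-1}}$. This bounds the root mean square of $P$ on $I_w$ by $C(\nu+w^s+\langle|F^-|\rangle)$. By equivalence of norms on polynomials, $\sup_{I_w}|f|\le C(H^s+\nu)$.

Now choose a polynomial $P_1$ of degree at most $r$ within $Cw^\beta$ of $1/\varphi_1$ on $I_w$. Test $F$ against $b=D^{1-d}(K_wP_1)(x_1)1_{J^d}$, for which $n^{-1/2}\|b\|\le C\nu$. We obtain
$$\Big|\int K_wP_1\varphi_1f+\Big\langle F^-\int(K_wP_1)(u)\varphi(u,x_2,\ldots,x_d)\,du\Big\rangle\Big|\le C\nu.$$
The first integral is $\int K_wf+O(w^\beta\sup_{I_w}|f|)$. The inner integral is $\rho+O(w^\beta)$, by the reproducing property of $K_w$. Combining these bounds proves the lemma. ∎

**Proof of the upper bound in Theorem 1.** Suppose $\kappa\ne0$, and use (4.1) with $\varepsilon=\varepsilon_n(M)$. Then $\sum t_j\le C$. For a small constant $\lambda$, let $k_j=\lceil\lambda t_jM\rceil$ and $D_j=\min(1,2k_jH_j)$. Cut $I_{D_j}$ into $2k_j$ equal intervals.

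Let $V$ be spanned by the test functions of Lemma A.5 for these windows, with $w=w_j$ and, when $j<l$, also $w=w_{j+1}$. Its dimension is at most $C\lambda M+C(l+1)$. This is at most $M$, because $l+1\le C\log n$ in general and $l=0$ when $\beta=0$.

Let $\|f\|_{(s)}\le L$, with $Af$ small on $V$. Write $\nu_j=(nw_jD_j^{d-1})^{-1/2}$ and $K_{w_0}=K_{w_l}+\sum_{j<l}(K_{w_j}-K_{w_{j+1}})$. In each difference the number $z$ of Lemma A.5 cancels. Hence
$$|f(0)|\le C\Big\{w_0^s+H_l^{s+\beta}+\sum_{j\le l}(w_j^\beta H_j^s+\nu_j)\Big\}. \tag{A.11}$$
Here $w_0^s=\varepsilon$, $H_l^{s+\beta}\le C\varepsilon$ and $w_j^\beta H_j^s\le w_j^{s+\beta}+t_j^s\varepsilon$. These terms add to at most $C\varepsilon$.

If $D_j=1$, then $\nu_j=(nw_j)^{-1/2}\le2^{-j/2}\varepsilon$. For the remaining indices, note that $w_j(\varepsilon/w_j^\beta)^{(d-1)/s}$ is geometric in $j$ with ratio $2^\kappa$, and has order $\varepsilon^{d^*/s}$ where $i_j=0$. It is therefore at least $ct_j^{-(4d-4)}\varepsilon^{d^*/s}$. If $D_j<1$, it follows that
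$$nw_jD_j^{d-1}\ge ct_j^{-(2d-2)}nM^{d-1}\varepsilon^{d^*/s}\ge c(t_j\varepsilon)^{-2}.$$
Thus $\sum\nu_j\le C\varepsilon$ and $|f(0)|\le C\varepsilon$. Apply Lemma A.3 to $\mathcal F=\{Af:\|f\|_{(s)}\le L\}$ and $\ell(Af)=f(0)$.

If $\kappa=0$, then $t_j=1$, and we take $k_j=\lceil\lambda M/\log n\rceil$. Each of the $O(\log n)$ terms in (A.11) is then at most $C\varepsilon(\log n)^{(d-1)/2}$. ∎

**Proof of the upper bound in Theorem 2.** Let $H=(nM^d)^{-1/(2s+2\beta+d)}$, $k=\lfloor M/\{2d(r+1)\}\rfloor$ and $D=\min\{1/(4L),2kH\}$. Let $J$ consist of the two end intervals of $I$ of length $D/2$, each cut into $k$ equal parts. Fix a smooth function $\chi$ equal to $2$ on $[1/4,1/2]$ and to $-2$ on $[-1/2,-1/4]$.

Put $\theta_\alpha=\langle\chi(x_\alpha)Ag\rangle$. This is $c_\alpha$ times the difference between the means of $g$ on the two end intervals. So $\theta_2=\gamma\theta_1$ and $\theta_1\ge1/2-LD\ge1/4$.

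Apply Lemmas A.3 and A.4 to the class of all additive functions with $\|F_\alpha\|_{(s)}\le C$. They give estimators $\widehat\theta_1$ and $\widehat\theta_2$, both with weights in $V_J$, whose root mean squared errors are at most $C\{H^{s+\beta}+(nD^d)^{-1/2}\}\le C\varepsilon'_n(M)$. The estimator $\widehat\gamma=\widehat\theta_2/\max(\widehat\theta_1,1/4)$ satisfies
$$|\widehat\gamma-\gamma|\le4|\widehat\theta_2-\theta_2|+4\gamma|\widehat\theta_1-\theta_1|,$$
which completes the proof. ∎

**Proof of Theorem 3.** Since $\beta\le s$, we have $d^*\ge1$ and $\varepsilon=\varepsilon_n(1)$. All the fits reproduce polynomials. After subtracting a Taylor polynomial we may therefore assume $|g(u)|\le C|u|^s$.

Write the normal equations in monomials scaled to the relevant box, and divide each average by the volume of that box. By A3 and (A.10), the expected Gram matrices have eigenvalues bounded above and away from zero.

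First replace every average by its expectation. For $j<l$, both $g$ and the pilot polynomial are then $O(H_j^s)$ on $J_j$. In the regression defining $S_j(w)$, replace $\varphi(\mathbf x)$ by $\varphi(0,x_2,\ldots,x_d)$. Since $\beta\le1$, this changes the intercept by $O(w^\beta H_j^s)$. The new intercept is $\int K_wg$ plus a constant that does not depend on $w$.

Similarly, replacing $\varphi$ by $\varphi(\mathbf0)$ changes the fit on $J_l^d$ by $O(w_l^{s+\beta})$. By (A.10), the new fit is the ordinary $L^2(J_l)$ polynomial projection of $g$, whose value at zero is $\int K_{w_l}g$. After telescoping, the population version of (4.2) has error at most
$$C\Big(w_0^s+w_l^{s+\beta}+\sum_{j<l}w_j^\beta H_j^s\Big)\le C\varepsilon.$$

Level $j$ uses a bounded number of normalized averages, each with standard deviation $O(\nu_j)$, where $\nu_j=(nw_j|J_j|^{d-1})^{-1/2}$. The calculation after (A.11), with $M=k_j=1$, gives $\sum_{j<l}\nu_j\le C\varepsilon$. Also $\nu_l=(nw_l^d)^{-1/2}\le C\varepsilon$, because $d/(s+\beta)\le d^*/s$. The absolute deviations of all the averages from their means thus add to $O_p(\varepsilon)$.

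Each term of (4.2) is uniformly Lipschitz in its averages on a fixed neighbourhood of their means, so the stochastic error is $O_p(\varepsilon)$. If $\kappa=0$, the same sums are $O(\varepsilon\log n)$. ∎

**Proof for Example 1.** Whenever it is defined, $\widehat g_1(0)=\sum_i(u_i-v_i)Y_i$, with coefficients that depend only on the covariates. The $u_i$ are the ordinary local polynomial weights, so $\sum u_i=1$ and $\sum u_i^2=O_p\{1/(nh_1)\}$. The $v_i$ come from the subtracted direct fits and vanish outside $T$.

If all responses equal one, the direct fit is $1/\sum c_\alpha$. Hence $\sum v_i=1-1/\sum c_\alpha>0$, and the Cauchy-Schwarz inequality gives $\sum v_i^2\ge c/|T|$. By (5.1) and $h^{d-1}=o(h_1)$, we get $nh_1\sum(u_i-v_i)^2\to\infty$ in probability on the event that the estimator is defined. Given the covariates, the estimator is normal with variance $\sum(u_i-v_i)^2$, and the claim follows. ∎

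**Proof for Example 2.** Here $nh^2=n^{3/5}$, the kernel is Lipschitz, and the responses have all moments. The kernel averages in the direct fit therefore converge in probability, uniformly on compact subsets of the interior of $I$ (see, for example, Hansen (2008)). The fit is a rational function of these averages and of $\gamma'$, with a nonsingular limiting Gram matrix. It follows that $\widehat g_{\gamma'}(u)$ converges to $(1+\gamma)u/(1+\gamma')$, together with its first two derivatives in $\gamma'$, uniformly in $\gamma'$ and on such compact sets.

Form a second data set by adding $\delta_n=(nh)^{-1/2}$ to $Y_i$ for $i\in T$. Given the covariates, the log likelihood ratio is normal with variance $|T|\delta_n^2=O_p(1)$. The two laws are therefore contiguous. If the estimator were root-$n$ consistent on the original data, it would be so on the shifted data too. Both criteria (5.2) have second derivatives that are uniformly $O_p(1)$. Both first derivatives at $\gamma$ would then be $O_p(n^{-1/2})$.

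The shift adds exactly $\delta_n$ to every fitted value $\widehat g_{\gamma'}(X_{i1})+\gamma'\widehat g_{\gamma'}(X_{i2})$. For large $n$, it changes no response with $\pi(\mathbf X_i)>0$. The two first derivatives at $\gamma$ therefore differ by
$$2\delta_n\Big\{\frac1{1+\gamma}\int(x_2-x_1)\pi+o_p(1)\Big\}.$$
The integral is positive and $\sqrt n\,\delta_n\to\infty$, which is a contradiction. ∎
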